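\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathsf{KL}}

\title{Brenier's theorem fails in free probability:\\ A polynomial Gibbs law with no optimal map\\ to the semicircular law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Brenier's theorem, the optimal coupling of an absolutely continuous measure of finite variance with the Gaussian measure is induced by a map. We consider the analogous statement in free probability. The cost is the Biane--Voiculescu distance, the target is the semicircular law, and the source has finite free entropy and finite free Fisher information.

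We show that this statement is false in any number $m\ge2$ of variables. If $m$ may depend on $\varepsilon>0$, the failure is much stronger. There is a free Gibbs law with a polynomial potential, the image of the semicircular law under a polynomial automorphism, whose distance to the semicircular law is at most $\varepsilon$. Yet every transport map between the two laws, in either direction, has $L^2$ displacement at least $1/\varepsilon$.

For these Gibbs laws, minimizing the relative free entropy over gradients of convex functions does not reach the target. For large $m$, the same construction disproves the HWI inequality for both free entropies and the displacement concavity of microstates free entropy. It also gives polynomial matrix models whose Wasserstein distances to the GUE do not converge to the free distance. We make no claim about convex potentials.
\end{abstract}

\section{Introduction}

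\subsection{Mathematical context}

Brenier (1991) proved that quadratic optimal transport from an absolutely continuous measure $\mu$ on $\mathbb R^d$ is achieved by the gradient of a convex function. Gangbo (1994) gave a variational proof, based on the first variation of the Fenchel transform. Salim (2025) recently obtained a companion lemma for the biconjugate. If $\phi$ is convex with a positive definite Hessian at $x$, and $h\in C^2_c(\mathbb R^d)$, then\begin{equation}\label{eq:salim}
\nabla(\phi+th)^{**}(x)=\nabla\phi(x)+t\nabla h(x)\qquad\text{for $|t|$ small enough.}
\end{equation}
In this pointwise sense, the convexity constraint is invisible at first order. The transcript appended to Salim's paper suggests a use for \eqref{eq:salim}. One considers
\begin{equation}\label{eq:var}
\inf_{\phi\text{ convex}}\KL(\nabla\phi\#\mu\mid\gamma),
\end{equation}
where $\gamma$ is Gaussian, and one identifies the pushforward at a minimizer through Stein's identity.

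Problem \eqref{eq:var} is strongly convex in $\nabla\phi$, with a constant that depends neither on $\mu$ nor on $d$. Dumont, Lacombe and Vialard (2026) use this to obtain dimension-free convergence of a gradient flow. Kolesnikov and Zaev (2013) use it in place of compactness for stationary processes.

Convex functions, relative entropy and Stein's identity all have counterparts in free probability, where the semicircular law replaces $\gamma$. Salim does not discuss this setting, but his approach leads to the following question.
\begin{quote}
\emph{Is a noncommutative law with finite free entropy and finite free Fisher information optimally transported to the semicircular law by a map?}
\end{quote}
We answer it in the negative.

\subsection{Noncommutative context}

Biane and Voiculescu (2001) defined a Wasserstein distance on noncommutative laws. Guionnet and Shlyakhtenko (2014) constructed monotone transport maps between the semicircular law and Gibbs laws with nearly quadratic potentials. Jekel, Li and Shlyakhtenko (2022) verified that these maps are optimal. Dabrowski, Guionnet and Shlyakhtenko (2021) constructed transport maps, without optimality, for a class of convex potentials far from the quadratic one.

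Gangbo, Jekel, Nam and Shlyakhtenko (2022) then proved a duality theorem for general laws. They pointed out that no map can exist if the von Neumann algebra of the target does not embed in that of the source. This obstruction disappears when the two algebras are isomorphic, as they are in our main example. Jekel (2025) found laws for which no matrix models have both the right entropy and the right Wasserstein distance in the limit. Jekel (2026a) lists the convergence of Wasserstein distances for natural matrix models as unknown in general. Finally, the two free entropies $\chi$ and $\chi^*$ are now known to differ, even when both are finite (OpenAI, 2026; see also Jekel, 2026b).

\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, concerns laws obtained from the semicircular law by an invertible polynomial change of variables. Transport maps then exist in both directions. We show that all of them can be far from optimal when the number of variables is large. In contrast, the classical Monge and Kantorovich problems have the same value for every atomless source (Pratelli, 2007).

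We deduce that the free version of \eqref{eq:var} can have a positive infimum (Proposition~\ref{prop:var}). We also deduce that the question above has a negative answer for every $m\ge2$ (Theorem~\ref{thm:two}). The construction also gives, for large $m$, counterexamples to the free versions of McCann's (1997) displacement convexity and of the HWI inequality of Otto and Villani (2000), see Theorem~\ref{thm:hwi}. In one variable, the free HWI inequality is true (Ledoux and Popescu, 2009).

Our lower bound follows the spectral gap method of Murray and von Neumann (1943) and Popa (2008). Our upper bound uses the fact that a subgroup of index two in a free product can have more free factors than the group. It is in the spirit of the entropy-increasing factor map of Ornstein and Weiss (1987). The Lipschitz function that turns semicircular variables into Haar unitaries also appears in Shlyakhtenko (2026). Theorem~\ref{thm:hwi} is the easier part of the paper. Like the examples of Jekel (2025, 2026b) and OpenAI (2026), it exploits structure in matrices that their moments do not detect.

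\subsection{Outline}

Section~\ref{sec:math} contains the statements and their proofs. Section~\ref{sec:summary} reviews the mechanism and compares it with \eqref{eq:salim}. Section~\ref{sec:ccl} lists the limits of the results.

\section{Main mathematical result}\label{sec:math}

We first fix the notation. A \emph{tracial algebra} is a von Neumann algebra with a faithful normal tracial state $\tau$. We write $*$ for the free product and $\cN^\omega$ for the tracial ultrapower along a free ultrafilter on $\mathbb N$. Tuples are bounded and self-adjoint, with $\langle X,Y\rangle:=\sum_j\tau(X_jY_j)$ and associated norm $\|\cdot\|_2$. A \emph{semicircular family} is a tuple of free semicircular variables of mean $0$ and variance $1$. Its law is denoted by $\sigma$. The Kantorovich and Monge costs are
\begin{align*}
d_W(\mu,\nu)&:=\inf\{\|X-Y\|_2:\ X\sim\mu,\ Y\sim\nu\text{ in a common tracial algebra}\},\\
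d_M(\mu,\nu)&:=\inf\{\|X-Y\|_2:\ X\sim\mu,\ Y\sim\nu,\ Y\in W^*(X)^m\}.
\end{align*}
The first infimum is attained and defines a metric (Biane and Voiculescu, 2001).

Let $\chi$ and $\chi^*$ be the microstates and non-microstates free entropies (Voiculescu, 1994, 1998a). The conjugate variables $\xi$ of $X$ are defined by $\tau(\xi_jq(X))=(\tau\otimes\tau)(\partial_jq(X))$ for all polynomials $q$, where $\partial_j$ is the free difference quotient. The free Fisher information is $\|\xi\|_2^2$. The corresponding quantities relative to $\sigma$ are
\[
H(X):=\tfrac12\|X\|_2^2+\tfrac m2\log2\pi-\chi(X),\qquad I(X):=\|\xi-X\|_2^2,
\]
and $H^*$, defined as $H$ with $\chi^*$ in place of $\chi$. Both $H$ and $H^*$ vanish on semicircular families, and $H\ge H^*\ge0$ (Biane, Capitaine and Guionnet, 2003).

We call $\mu$ \emph{triangular} if it is the law of $X=F(G)$, where $G$ is a semicircular family and
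\[
F_j(x)=\beta_jx_j+p_j(x_1,\dots,x_{j-1}),
\]
with $\beta_j>0$ and $p_j$ a self-adjoint polynomial. Such laws are very regular.
\begin{itemize}
\item The inverse of $F$ is polynomial, so $W^*(X)=W^*(G)\cong L(\mathbb F_m)$.
\item Let $V:=\frac12\sum_j(F^{-1})_j^2$. The Jacobian of $F$ on $N\times N$ Hermitian matrices is constant. Hence the matrix model $\mu_N\propto e^{-N\operatorname{Tr}V(x)}dx$ is the image under $F$ of the GUE law $\gamma_N$. Its moments converge to $\mu$ (Voiculescu, 1991). Integration by parts shows that $\xi$ is the cyclic gradient $\mathcal DV(X)$.
\item For every tuple $W$, we have $\chi(F(W))=\chi(W)+\sum_j\log\beta_j$ (Voiculescu, 1994). So $\chi(X)$ is finite. Since $H(F^{-1}(W))\ge0$, the law $\mu$ is a free Gibbs law for $V$:
\begin{equation}\label{eq:gibbs}
\chi(W)-\tau(V(W))\le\chi(X)-\tau(V(X))\qquad\text{for all }W.
\end{equation}
\end{itemize}

\begin{theorem}\label{thm:main}
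For every $\varepsilon\in(0,1)$, there are an integer $m$ and a triangular law $\mu$ in $m$ variables such that
\[
d_W(\mu,\sigma)\le\varepsilon,\qquad d_M(\mu,\sigma)\ge1/\varepsilon,\qquad d_M(\sigma,\mu)\ge1/\varepsilon.
\]
More generally, let $\cB$ be any tracial algebra. If $X\sim\mu$ and $Y\sim\sigma$ both lie in $(W^*(X)*\cB)^\omega$, or both lie in $(W^*(Y)*\cB)^\omega$, then $\|X-Y\|_2\ge1/\varepsilon$.
\end{theorem}

\begin{remark}
The maps in the definition of $d_M$ are arbitrary: they need not be smooth, monotone or invertible. The last assertion says that the gap persists if the map may use freely independent noise, or if it only has to reach the target asymptotically in moments, with bounded operator norm.
\end{remark}

\begin{proof}
We use two standard inequalities. If $x,y$ are self-adjoint and $f:\mathbb R\to\mathbb C$ is Lipschitz, then
\begin{equation}\label{eq:lip}
\|f(x)-f(y)\|_2\le\operatorname{Lip}(f)\,\|x-y\|_2.
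\end{equation}
For arbitrary $x,y$, applying \eqref{eq:lip} to the absolute value of their self-adjoint $2\times2$ dilations gives the inequality of Araki and Yamagami (1981):
\begin{equation}\label{eq:ay}
\big\||x^*|-|y^*|\big\|_2\le\sqrt2\,\|x-y\|_2.
\end{equation}

Let $\Gamma$ be the free group on $a,b,c$. Let $\deg:\Gamma\to\mathbb Z$ be the homomorphism with $\deg a=1$ and $\deg b=\deg c=0$, and let $\Gamma_0$ be its kernel.

\paragraph{1) Spectral gap.}
We say that a homomorphism $g\mapsto u_g$ from $\Gamma$ to the unitary group of a tracial algebra $\cN$ \emph{has a gap} if
\begin{equation}\label{eq:gap}
\sum_{h\in\{b,c\}}\|u_hzu_h^*-z\|_2^2\;\ge\;\tfrac12\|z-\tau(z)\|_2^2\qquad\text{for all }z\in\cN.
\end{equation}
This property passes to ultraproducts.

It holds if $u_b,u_c$ are free Haar unitaries and $\cN=W^*(u_b,u_c)*\cB$. Indeed, let $\Lambda=\langle b,c\rangle$ act on $L^2(\cN)\ominus\mathbb C1$ by conjugation. This space is the direct sum of $\ell^2(\Lambda\setminus\{e\})$ and of copies of $\ell^2(\Lambda\times\Lambda)$. These are permutation representations with cyclic or trivial stabilizers, so they are weakly contained in the regular representation. By Kesten (1959), the operator $b+b^{-1}+c+c^{-1}$ has norm at most $2\sqrt3$ on them. This gives \eqref{eq:gap}, since $4-2\sqrt3>\frac12$.

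\paragraph{2) With a gap, nearby homomorphisms are correlated in every degree.}
Call a pair of homomorphisms $u,v$ from $\Gamma$ to the unitary group of $\cN$ \emph{admissible} if one of them has a gap and $\|u_s-v_s\|_2\le1/100$ for $s=a,b,c$. We claim that for every $k\ge1$, there are a finite set $E\subset\Gamma$ of elements of degree $k$ and a number $\eta>0$ such that
\begin{equation}\label{eq:rigid}
\max_{g\in E}|\tau(u_gv_g^*)|\ge\eta\qquad\text{for every admissible pair in every }\cN.
\end{equation}
If this were false, an ultraproduct of counterexamples would be an admissible pair with $\tau(u_gv_g^*)=0$ for all $g$ of degree $k$. We show that no such pair exists.

By symmetry, assume that $u$ has a gap. Define a unitary representation of $\Gamma$ on $L^2(\cN)$ and a positive operator by
\[
\pi(g)z:=u_gzv_g^*,\qquad\Delta:=\sum_{h\in\{b,c\}}(1-\pi(h))^*(1-\pi(h)).
\]
Let $z\in\cN$ satisfy $\tau(z)=0$ and $\|z\|_2=1$, and set $r:=\langle\Delta z,z\rangle^{1/2}$. Since $|(\pi(h)z)^*|=u_h|z^*|u_h^*$, inequalities \eqref{eq:ay} and \eqref{eq:gap} give
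\[
\big\||z^*|-t\big\|_2\le2r,\qquad t:=\tau(|z^*|)\in[0,1].
\]
Write $z=|z^*|w$ with $w$ unitary. Then $\|z-tw\|_2\le2r$, so $\|z(u_h^*-v_h^*)\|_2\le4r+\frac1{100}$ for $h=b,c$. Applying \eqref{eq:gap} to $z$ itself, we get
\[
\tfrac1{\sqrt2}\le r+\sqrt2\,\big(4r+\tfrac1{100}\big).
\]
Hence $r>1/10$. By density, $\langle\Delta z,z\rangle\ge\frac1{100}\|z\|_2^2$ on the hyperplane orthogonal to $1$. Therefore the spectral projection $Q$ of $\Delta$ for the interval $[0,\frac1{100})$ has rank at most one.

Set $\zeta:=Q1$. We have $\|1-\zeta\|_2^2\le100\langle\Delta1,1\rangle\le\frac1{50}$. Thus $\zeta$ spans the range of $Q$, and
\[
\|\pi(a)\zeta-\zeta\|_2\le2\|1-\zeta\|_2+\tfrac1{100}<\|\zeta\|_2.
\]
In particular, neither $1$ nor $\pi(a)\zeta$ is orthogonal to $\zeta$.

Let $L$ be the closed span of $\pi(\Gamma_0)\zeta$. The projection $Q$ belongs to the von Neumann algebra generated by $\pi(\Gamma_0)$. So a closed $\pi(\Gamma_0)$-invariant subspace that is not orthogonal to $\zeta$ contains $\zeta$, and hence contains $L$. We apply this to two subspaces. The first is the closed span $L_0$ of $\pi(\Gamma_0)1$. The second is $\pi(a)L$, which is invariant because $\Gamma_0$ is normal. We obtain $L_0\supset L$ and $\pi(a)L\supset L$, hence
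\[
\pi(a)^kL_0\;\supset\;\pi(a)^kL\;\supset\;L\;\ni\;\zeta.
\]
So $1$ is not orthogonal to $\pi(a)^kL_0$. This subspace is the closed span of the vectors $u_gv_g^*$ with $\deg g=k$. One of them therefore has nonzero trace, and \eqref{eq:rigid} is proved.

\paragraph{3) Definition of the law.}
Let $\Psi$ be the distribution function of the semicircle law, and let $f:=e^{2\pi i\Psi}$. This function is $C^1$ and $2$-Lipschitz on $\mathbb R$. If $S=(S_a,S_b,S_c)$ is a semicircular family, then the $f(S_s)$ are free Haar unitaries that generate $W^*(S)$. They define a homomorphism $g\mapsto u_g(S)$ on $\Gamma$.

Fix $\varepsilon'\in(0,1)$ and an integer $k\ge32/\varepsilon'^2$. Take $E$ and $\eta$ from \eqref{eq:rigid}, and let $\ell$ be the maximal word length in $E$. Fix any integer $n\ge36/\eta^2$. We use indices $j=(g,i)\in E\times\{1,\dots,n\}$, whose number is $J:=n|E|$.

Let $G=(S,(T_j)_j,(R_j)_j)$ be a semicircular family of $3+2J$ variables, and write $u_g=u_g(S)$. Define
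\[
X^0:=(S,T,Z^0),\qquad Z^0_j:=\frac{u_gT_ju_g^*+R_j}{\sqrt2}\quad\text{for }j=(g,i).
\]

To obtain a polynomial map, let $\delta>0$ and choose a complex polynomial $p$ with $|p|\le1$, $|p'|\le3$ and $|p-f|\le\delta$ on $[-2,2]$. Define $P_g$ by replacing each letter $s$ of the reduced word $g$ with $p(S_s)$, and each $s^{-1}$ with $p(S_s)^*$. Then $\|P_g\|\le1$ and $\|P_g-u_g\|\le\ell\delta$. The tuple
\[
X:=(S,T,Z),\qquad Z_j:=\frac{P_gT_jP_g^*+R_j}{\sqrt2},
\]
has a triangular law, which we call $\mu'$. We choose $\delta$ so small that
\begin{equation}\label{eq:approx}
\|X-X^0\|_2\le\min(\varepsilon'/2,\,10^{-3}).
\end{equation}

\paragraph{4) A cheap coupling.}
Let $\cM=W^*(S)\cong L(\Gamma)$. Let $\theta$ be its trace-preserving automorphism given by $\theta(u_g)=e^{i\pi\deg(g)/k}u_g$. It fixes $S_b$ and $S_c$, and it shifts $\Psi(S_a)$ by $1/(2k)$ modulo $1$. As a function on $\mathbb R/\mathbb Z$, the quantile function $\Psi^{-1}$ has oscillation $4$ and total variation $8$. Hence
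\begin{equation}\label{eq:theta}
\|\theta(S)-S\|_2^2\le4\cdot\frac8{2k}=\frac{16}k.
\end{equation}

Give equal weights to the two summands of $\cM\oplus\cM$, and embed $\cM$ diagonally. Put $\cB_0:=W^*(T,R)$. We work in $(\cM\oplus\cM)*\cB_0$, which contains $W^*(G)$. Define
\[
\alpha:=1\oplus(-1),\qquad\tilde S:=S\oplus\theta(S),\qquad\tilde\cM:=W^*(\tilde S).
\]
The family $\tilde S$ is semicircular. The unitary $\alpha$ commutes with $\tilde\cM$, and $\tau(\alpha x)=0$ for all $x\in\tilde\cM$. For $g\in E$, the unitary $v_g:=u_g(\tilde S)$ equals $\alpha u_g$.

The three algebras $\tilde\cM$, $\cB_0$ and $\alpha\cB_0\alpha$ are free. To see this, take an alternating product of centered elements from them, and write it as a word in $\cM\oplus\cM$ and $\cB_0$. Between two consecutive letters from $\cB_0$ stands $x$, $\alpha$ or $\alpha x$, with $x\in\tilde\cM$ centered. All of these have trace zero. Each end of the word carries one of these elements or nothing. So the product has trace zero.

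It follows that $(\tilde S,T,R,\alpha T\alpha)$ is a semicircular family. It remains one if we conjugate a variable $\alpha T_j\alpha$ by a unitary of $\tilde\cM$. Indeed, this conjugation is an automorphism of $\tilde\cM*W^*(\alpha T_j\alpha)$ that maps $\tilde\cM$ onto itself. Since
\[
Z_j^0=\frac{v_g(\alpha T_j\alpha)v_g^*+R_j}{\sqrt2},
\]
the tuple $Y:=(\tilde S,T,Z^0)$ is a semicircular family. By \eqref{eq:theta}, $\|X^0-Y\|_2^2\le8/k\le\varepsilon'^2/4$. With \eqref{eq:approx}, we obtain
\begin{equation}\label{eq:upper}
d_W(\mu',\sigma)\le\varepsilon'.
\end{equation}

\paragraph{5) Every cheap coupling decorrelates the words of $E$.}
Let $X\sim\mu'$ and $Y=(\tilde S,\tilde T,\tilde Z)\sim\sigma$ lie in an arbitrary tracial algebra. The tuple $X$ determines $G$, $u$ and $X^0$. Set $v_g:=u_g(\tilde S)$. We claim that
\begin{equation}\label{eq:decor}
\|X^0-Y\|_2\le1\quad\Longrightarrow\quad|\tau(u_gv_g^*)|<6/\sqrt n\le\eta\quad\text{for all }g\in E.
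\end{equation}
Fix $g\in E$. The sums below run over the $n$ indices $j=(g,i)$. By freeness, each of the families $(T_j^2-1)_j$, $(R_ju_gT_j)_j$ and $(\tilde T_jv_g^*\tilde Z_j)_j$ is orthonormal. Using the first two, we get
\[
\Big\|\sum_jZ_j^0u_gT_j-\frac n{\sqrt2}u_g\Big\|_2=\frac1{\sqrt2}\Big\|u_g\sum_j(T_j^2-1)+\sum_jR_ju_gT_j\Big\|_2\le\sqrt{2n}.
\]
By the Cauchy--Schwarz inequality,
\[
\Big|\sum_j\tau(v_g^*Z_j^0u_gT_j)-\sum_j\tau(v_g^*\tilde Z_ju_g\tilde T_j)\Big|\le\sum_j\big(\|Z_j^0-\tilde Z_j\|_2+\|T_j-\tilde T_j\|_2\big)\le\sqrt{2n}.
\]
Using the third family, we get
\[
\Big|\sum_j\tau(v_g^*\tilde Z_ju_g\tilde T_j)\Big|=\Big|\tau\Big(u_g\sum_j\tilde T_jv_g^*\tilde Z_j\Big)\Big|\le\sqrt n.
\]
These three bounds give $\frac n{\sqrt2}|\tau(v_g^*u_g)|\le(2\sqrt2+1)\sqrt n$, which proves \eqref{eq:decor}.

\paragraph{Conclusion.}
Suppose that $X\sim\mu'$ and $Y\sim\sigma$ lie in $(W^*(X)*\cB)^\omega$ or in $(W^*(Y)*\cB)^\omega$. By Step 1, $u$ has a gap in the first case and $v$ has a gap in the second. If $\|X-Y\|_2<1/250$, then $\|X^0-Y\|_2\le1/200$ by \eqref{eq:approx}. The pair $(u,v)$ is then admissible by \eqref{eq:lip}, and \eqref{eq:decor} contradicts \eqref{eq:rigid}. Hence
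\begin{equation}\label{eq:lower}
\|X-Y\|_2\ge1/250.
\end{equation}

Finally, take an integer $K\ge(250/\varepsilon)^2$ and set $\varepsilon':=\varepsilon/\sqrt K$. Let $\mu$ be the law of $K$ free copies of $\mu'$. It is triangular. The free product of the couplings from Step 4 gives $d_W(\mu,\sigma)\le\varepsilon$. The bound \eqref{eq:lower} applies to each of the $K$ blocks, the other blocks being absorbed in $\cB$. Summing the squares gives $\|X-Y\|_2\ge1/\varepsilon$.
\end{proof}

We return to Problem \eqref{eq:var}. Let $\mathcal C(X)$ be the set of $Y\in W^*(X)^m$ such that $(X,Y)$ is an optimal coupling of its marginal laws. By the duality of Gangbo et al.\ (2022), these are the subgradients at $X$ of their $E$-convex functions that lie in $W^*(X)^m$. The free version of \eqref{eq:var} is to minimize $H$ over $\mathcal C(X)$.

\begin{proposition}\label{prop:var}
If $X$ has the law given by Theorem~\ref{thm:main}, then
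\[
\inf_{Y\in\mathcal C(X)}H(Y)\;>\;0\;=\;\min_{Y\in W^*(X)^m}H(Y).
\]
\end{proposition}

\begin{proof}
The minimum on the right is attained at $F^{-1}(X)$. Suppose that $Y_n\in\mathcal C(X)$ and $H(Y_n)\to0$. The free Talagrand inequality (Hiai and Ueda, 2006) states that $d_W(\operatorname{law}Y,\sigma)^2\le2H(Y)$. So $Y_n$ is within $o(1)$ of a semicircular family in some larger algebra, and
\[
\|X-Y_n\|_2=d_W(\mu,\operatorname{law}Y_n)\le\varepsilon+o(1).
\]
By \eqref{eq:lip}, truncating the coordinates of $Y_n$ to $[-2,2]$ changes $Y_n$ by $o(1)$ in $L^2$. The truncated sequence defines a semicircular family in $W^*(X)^\omega$ at distance at most $\varepsilon$ from $X$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

In one variable, $d_W$ is the classical distance and finite free entropy rules out atoms, so an optimal map exists. The next result shows that this is the only such case.

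\begin{theorem}\label{thm:two}
For every $m\ge2$, there is a law $\mu$ in $m$ variables, with finite microstates free entropy and finite free Fisher information, such that $d_M(\mu,\sigma)>d_W(\mu,\sigma)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\varepsilon=1/2$. Let $F$ be the resulting triangular map and $m'$ its number of variables. We store these $m'$ variables in the diagonal blocks of a single one.

\paragraph{1) Compression.}
Let $\cN$ be generated by a semicircular family $(A,B,S'_1,\dots,S'_m)$. Put $q:=m'+1$. Let $e_0,\dots,e_{m'}$ be spectral projections of $A$ for consecutive intervals, each of trace $1/q$. For $j\ge1$, let $w_j$ be the polar part of $e_0Be_j$, and set
\[
G_j:=\sqrt q\,w_jBw_j^*,\qquad\cN_0:=W^*\Big(A,\ B-\sum_{j\ge1}e_jBe_j,\ S'\Big),\qquad\cB:=e_0\cN_0e_0.
\]
We use the compression argument of Voiculescu (1990). It gives $w_j^*w_j=e_j$ and $w_jw_j^*=e_0$. It also shows that $G$ is a semicircular family in $(e_0\cN e_0,q\tau)$, free from $\cB$. In the language of Shlyakhtenko (1999), the blocks $e_jBe_j$ form an $\cN_0$-valued semicircular system with covariances $x\mapsto\delta_{ij}\tau(e_jx)e_j$, so $G$ has the scalar covariances $x\mapsto\delta_{ij}\,q\tau(e_0x)e_0$. Using the matrix units defined by the $w_j$, we have
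\[
\cN=M_q(W^*(G)*\cB),\qquad\cN_0=M_q(\cB).
\]

Define an orthogonal projection $\Pi$ on $L^2$ and an element $D\in W^*(A,B)$ by
\[
\Pi x:=e_0x(1-e_0)+(1-e_0)xe_0,\qquad D:=q^{3/2}\sum_{j\ge1}w_j^*F_j(G)w_j.
\]
For every self-adjoint $\tilde B$,
\begin{equation}\label{eq:corner}
\tau(D\tilde B)=\langle F(G),\tilde G\rangle_{q\tau},\qquad\text{where }\tilde G_j:=\sqrt q\,w_j\tilde Bw_j^*.
\end{equation}
For parameters $\lambda\ge\kappa\ge1$, set $X:=(\lambda A,\ \kappa\Pi B+D,\ 0,\dots,0)$. Minimizing $\|X-Y\|_2$ over semicircular families $Y$ amounts to maximizing
\[
\mathcal R(Y):=\langle X,Y\rangle-\lambda-\kappa\|\Pi B\|_2^2.
\]

\paragraph{2) Couplings in a larger algebra.}
There are a tracial algebra $\cA\supset W^*(G)$ and a semicircular family $\hat G$ in $\cA$ with $\|F(G)-\hat G\|_2\le1/2$. Put $\rho:=\langle F(G),\hat G\rangle$. Consider the trace-preserving embedding of $W^*(G)*\cB$ into $\cA*\cB$ that sends $G$ to $\hat G$ and fixes $\cB$. Its amplification $\iota:\cN\to M_q(\cA*\cB)$ fixes $\cN_0$, hence fixes $A$, $\Pi B$ and $S'$. So $Y=(A,\iota(B),S'_3,\dots,S'_m)$ is a semicircular family. By \eqref{eq:corner}, $\mathcal R(Y)=\rho$ for all $\lambda$ and $\kappa$.

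\paragraph{3) Couplings inside $\cN$.}
For a semicircular family $Y=(\tilde A,\tilde B,\dots)$ in $\cN$,
\[
\mathcal R(Y)=-\frac\lambda2\|\tilde A-A\|_2^2-\frac\kappa2\|\Pi(\tilde B-B)\|_2^2+\frac\kappa2\big(\|\Pi\tilde B\|_2^2-\|\Pi B\|_2^2\big)+\tau(D\tilde B).
\]
Define $\tilde e_0$ and $\tilde\Pi$ from $\tilde A$ as $e_0$ and $\Pi$ were defined from $A$. Then $\|\tilde\Pi\tilde B\|_2=\|\Pi B\|_2$. Approximating an indicator by Lipschitz functions and using \eqref{eq:lip}, we see that $\|\tilde e_0-e_0\|_2\to0$ uniformly as $\|\tilde A-A\|_2\to0$. So
\[
\|\Pi\tilde B\|_2^2-\|\Pi B\|_2^2\le\varphi(\|\tilde A-A\|_2)
\]
for a fixed bounded function $\varphi$ with $\varphi(r)\to\varphi(0)=0$ as $r\to0$. For each integer $\kappa$, choose $\lambda\ge\kappa$ such that $\frac\kappa2\varphi(r)\le\frac\lambda4r^2+\frac1\kappa$ for all $r\ge0$. Then
\begin{equation}\label{eq:penal}
\mathcal R(Y)\le-\frac\kappa4\|\tilde A-A\|_2^2-\frac\kappa2\|\Pi(\tilde B-B)\|_2^2+\frac1\kappa+\tau(D\tilde B).
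\end{equation}

Suppose that for every $\kappa$ there is a semicircular family $Y^\kappa$ in $\cN$ with $\mathcal R(Y^\kappa)\ge\rho-1/\kappa$. The last term of \eqref{eq:penal} is at most $\|D\|_2$. So the first two coordinates of $(Y^\kappa)_\kappa$ define a semicircular pair $(A,\tilde B)$ in $\cN^\omega$, with $\Pi\tilde B=\Pi B$ and $\tau(D\tilde B)\ge\rho$.

This pair has the same $e_j$ and the same $w_j$ as $(A,B)$. Hence the tuple $\tilde G$ in \eqref{eq:corner} is a semicircular family in $(W^*(G)*\cB)^\omega$. It satisfies $\langle F(G),\tilde G\rangle\ge\rho$, so $\|F(G)-\tilde G\|_2\le1/2$. This contradicts Theorem~\ref{thm:main}.

\paragraph{Conclusion.}
By Steps 2 and 3, there is a $\kappa$ for which
\[
\inf\{\|X-Y\|_2:\ Y\in\cN^m,\ Y\sim\sigma\}>d_W(\operatorname{law}X,\sigma).
\]
Both sides are $1$-Lipschitz functions of $X\in\cN^m$. So the inequality persists for $X+tS'$ with $t>0$ small. Let $\mu$ be the law of this tuple. Since $W^*(X+tS')\subset\cN$, we have $d_M(\mu,\sigma)>d_W(\mu,\sigma)$.

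The family $S'$ is free from $X$, so the free Fisher information of $\mu$ is at most $m/t^2$ (Voiculescu, 1998a). The tuple $X$ lies in $W^*(A,B)$, so it has matrix microstates. Adding $t$ times a GUE tuple to them gives microstates for $\mu$ with probability tending to one (Voiculescu, 1998b). Hence $\chi(X+tS')\ge\chi(tS')>-\infty$.
\end{proof}

Our last result concerns entropy. The free HWI inequality would imply $H\le d_W\sqrt I$, or $H^*\le d_W\sqrt I$ in its weaker form. We denote by $W_2$ the classical Wasserstein distance on tuples of $N\times N$ matrices, for the norm $\|\cdot\|_2$ of the normalized trace.

\begin{theorem}\label{thm:hwi}
For every $\varepsilon\in(0,1)$, there are an integer $m$ and a triangular law $\mu$ in $m$ variables with $d_W(\mu,\sigma)\le\varepsilon$ and the following properties, where $X\sim\mu$.
\begin{enumerate}
\item[(i)] $H(X)\ge H^*(X)>\varepsilon^{-1}\sqrt{I(X)}$.
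\item[(ii)] For every optimal coupling $(X,Y)$ of $\mu$ and $\sigma$, the function $t\mapsto\chi((1-t)X+tY)$ is not concave on $[0,1]$.
\item[(iii)] $\liminf_{N\to\infty}W_2(\mu_N,\gamma_N)\ge1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the law $\mu'$ from Step 3 of the proof of Theorem~\ref{thm:main}, with $\varepsilon'=\varepsilon$. We keep $k$, $E$ and $\ell$ fixed, and we let $n$, hence $J$, be large. The bound \eqref{eq:upper} holds for every $n$.

\paragraph{1) Fisher information.}
The coordinates of $\xi=\mathcal DV(X)$ are
\[
\xi_{Z_j}=\sqrt2R_j,\qquad\xi_{T_j}=T_j-P_g^*R_jP_g,\qquad\xi_{S_s}=S_s-\sum_j\zeta_{j,s},
\]
where $\zeta_{j,s}$ is the cyclic derivative of $R_jP_gT_jP_g^*$ in $S_s$, with $R_j$ and $T_j$ held fixed.

Each $\zeta_{j,s}$ is a sum of at most $2\ell$ terms. Each term is the image of an element of norm at most $4$ under a divided difference of $p$ or $\bar p$, evaluated at the left and right multiplications by $S_s$. This operator has norm at most $3$ on $L^2$, so $\|\zeta_{j,s}\|_2\le24\ell$. Moreover, $\zeta_{j,s}$ is odd in $R_j$ and involves no other $R_{j'}$. So $S_s$ and the $\zeta_{j,s}$ are pairwise orthogonal. It follows that $\|\xi\|_2^2\le3+6J+3(24\ell)^2J$. Since $\|X\|_2^2\le5J$, we obtain
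\begin{equation}\label{eq:fisher}
\max\big(\|\xi\|_2,\sqrt{I(X)}\big)\le50\,\ell\sqrt J.
\end{equation}

\paragraph{2) Entropy.}
Let $X^t=(S^t,T^t,Z^t):=X+\sqrt t\,S'$, where $S'$ is a semicircular family free from $X$. Let $\xi^t$ be its conjugate variables. By definition,
\[
\chi^*(X)=\frac m2\log(2\pi e)+\frac12\int_0^\infty\Big(\frac m{1+t}-\|\xi^t\|_2^2\Big)dt.
\]
Since $\langle\xi^t,X^t\rangle=m$ and $\|X^t\|_2^2=\|X\|_2^2+mt$, this can be written as
\begin{equation}\label{eq:bruijn}
H^*(X)=\frac12\int_0^\infty\Big\|\xi^t-\frac{X^t}{1+t}\Big\|_2^2dt.
\end{equation}

For $j=(g,i)$, let $W_j^t:=u_g(S^t)\,T_j^t\,u_g(S^t)^*$, where $u_g(S^t)$ is the word $g$ in the unitaries $f(S^t_s)$. This element lies in the von Neumann algebra generated by the coordinates other than $Z_j^t$. So it is orthogonal to $\xi^t_{Z_j}$. We also have $\|W_j^t\|_2=\sqrt{1+t}$, and \eqref{eq:lip} and \eqref{eq:approx} give
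\[
\|W_j^t-u_gT_ju_g^*\|_2\le(1+8\ell)\sqrt t,\qquad\|Z_j^t-Z_j^0\|_2\le\sqrt t+10^{-3}.
\]
Here $t>0$, and $Z^0_j$ is the variable defined in the proof of Theorem~\ref{thm:main}. Since $\langle Z_j^0,u_gT_ju_g^*\rangle=1/\sqrt2$, we get $\langle Z_j^t,W_j^t\rangle\ge1/2$ for $t\le t_0:=(60\ell)^{-2}$.

For these $t$, each of the $J$ coordinates $Z_j$ contributes at least $\frac14(1+t)^{-3}\ge\frac1{32}$ to the integrand in \eqref{eq:bruijn}. Hence $H^*(X)\ge t_0J/64$. With \eqref{eq:fisher}, this proves (i) for $J$ large.

\paragraph{3) Displacement concavity.}
We have $\chi(Y)-\chi(X)=\frac J2\log2$. Concavity would therefore give
\[
\chi((1-t)X+tY)-\chi(X)\ge\tfrac t2J\log2.
\]
By \eqref{eq:gibbs} and \eqref{eq:fisher}, the left-hand side is at most
\[
t\langle\xi,Y-X\rangle+O(t^2)\le50\,\ell\sqrt J\,t+O(t^2)\qquad\text{as }t\downarrow0.
\]
This is a contradiction for $J$ large, which proves (ii).

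\paragraph{4) Matrix models.}
The classical HWI inequality for the Gaussian measure $\gamma_N$ (Otto and Villani, 2000) gives
\[
N^{-2}\,\KL(\mu_N\mid\gamma_N)\le W_2(\mu_N,\gamma_N)\Big(\int\|\mathcal DV(x)-x\|_2^2\,d\mu_N(x)\Big)^{1/2}.
\]
The left-hand side equals $\frac12\int\|x\|_2^2\,d\mu_N-\frac m2+\frac J2\log2$, which tends to $H(X)$. The integral on the right tends to $I(X)$. So (iii) follows from (i).
\end{proof}

\section{Summary of the argument}\label{sec:summary}

The source records finitely many words $u_g$ of degree $k$, each through many pairs $(T_j,Z_j)$. These records are too numerous to be erased cheaply one by one. A nearby semicircular family must therefore modify $S$ so that each recorded word becomes almost orthogonal to its modified version.

Rotating $u_a$ by the angle $\pi/k$ is cheap, but it only changes the sign of these words. Rotating it under a projection of trace $1/2$ that commutes with $S$ gives exact orthogonality. A general coupling can adjoin such a projection. A map cannot, and the spectral gap excludes every approximate substitute, with a constant that does not depend on $k$.

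This suggests an interpretation of Proposition~\ref{prop:var}, which the proofs do not use. In \eqref{eq:salim}, one Hessian controls both the Jacobian and convexity. In free probability, the Jacobian only involves directions that behave like free noise. Convexity is tested in all extensions of the algebra, including those with a projection that commutes with $S$. Finite entropy gives no control over these additional directions.

\section{Conclusion}\label{sec:ccl}

For $m\ge2$ variables, finite free entropy and finite free Fisher information do not guarantee an optimal map to the semicircular law. For large $m$, a polynomial potential together with a polynomial isomorphism to the target does not guarantee one either.

The number of variables in Theorems~\ref{thm:main} and~\ref{thm:hwi} depends on $\varepsilon$, and our compactness argument does not bound it. For fixed $m$, Theorem~\ref{thm:two} gives a strict gap, but no large ratio and no polynomial potential. We do not know whether a gap can occur arbitrarily close to $\sigma$ with $m$ fixed, or whether the infimum defining $d_M(\mu,\sigma)$ is attained for every triangular law.

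\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item H. Araki and S. Yamagami (1981). An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81.
\item P. Biane, M. Capitaine and A. Guionnet (2003). Large deviation bounds for matrix Brownian motion. \emph{Invent. Math.} 152.
\item P. Biane and D. Voiculescu (2001). A free probability analogue of the Wasserstein metric on the trace-state space. \emph{Geom. Funct. Anal.} 11.
\item Y. Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44.
\item Y. Dabrowski, A. Guionnet and D. Shlyakhtenko (2021). Free transport for convex potentials. \emph{New Zealand J. Math.} 52. arXiv:1701.00132.
\item T. Dumont, T. Lacombe and F.-X. Vialard (2026). Learning Monge maps with constrained drifting models. arXiv:2603.25182.
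\item W. Gangbo (1994). An elementary proof of the polar factorization of vector-valued functions. \emph{Arch. Rational Mech. Anal.} 128.
\item W. Gangbo, D. Jekel, K. Nam and D. Shlyakhtenko (2022). Duality for optimal couplings in free probability. \emph{Comm. Math. Phys.} 396. arXiv:2105.12351.
\item A. Guionnet and D. Shlyakhtenko (2014). Free monotone transport. \emph{Invent. Math.} 197.
\item F. Hiai and Y. Ueda (2006). Free transportation cost inequalities for noncommutative multi-variables. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 9.
\item D. Jekel (2025). Information geometry for types in the large-$n$ limit of random matrices. arXiv:2501.00703.
\item D. Jekel (2026a). Free information geometry and the model theory of noncommutative stochastic processes. arXiv:2604.12212.
\item D. Jekel (2026b). On counterexamples to the unification of free entropy. arXiv:2610.27243.
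\item D. Jekel, W. Li and D. Shlyakhtenko (2022). Tracial smooth functions of non-commuting variables and the free Wasserstein manifold. \emph{Dissertationes Math.} 580.
\item H. Kesten (1959). Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92.
\item A. Kolesnikov and D. Zaev (2013). Optimal transportation of processes with infinite Kantorovich distance. Independence and symmetry. arXiv:1303.7255.
\item M. Ledoux and I. Popescu (2009). Mass transportation proofs of free functional inequalities, and free Poincar\'e inequalities. \emph{J. Funct. Anal.} 257.
\item R. McCann (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128.
\item F. Murray and J. von Neumann (1943). On rings of operators IV. \emph{Ann. of Math.} 44.
\item OpenAI (2026). A finite-entropy separation of microstates and nonmicrostates free entropy. Preprint, github.com/openai/math.
\item D. Ornstein and B. Weiss (1987). Entropy and isomorphism theorems for actions of amenable groups. \emph{J. Analyse Math.} 48.
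\item F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173.
\item S. Popa (2008). On the superrigidity of malleable actions with spectral gap. \emph{J. Amer. Math. Soc.} 21.
\item A. Pratelli (2007). On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43.
\item A. Salim (2025). Accelerating mathematical research with language models: A case study of an interaction with GPT-5-Pro on a convex analysis problem. arXiv preprint, October 2025.
\item D. Shlyakhtenko (1999). $A$-valued semicircular systems. \emph{J. Funct. Anal.} 166.
\item D. Shlyakhtenko (2026). On the isomorphism of semicircular algebras: free complementation in free group factors. arXiv:2610.19590.
\item D. Voiculescu (1990). Circular and semicircular systems and free product factors. \emph{Progr. Math.} 92.
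\item D. Voiculescu (1991). Limit laws for random matrices and free products. \emph{Invent. Math.} 104.
\item D. Voiculescu (1994). The analogues of entropy and of Fisher's information measure in free probability theory II. \emph{Invent. Math.} 118.
\item D. Voiculescu (1998a). The analogues of entropy and of Fisher's information measure in free probability theory V. \emph{Invent. Math.} 132.
\item D. Voiculescu (1998b). A strengthened asymptotic freeness result for random matrices with applications to free entropy. \emph{Internat. Math. Res. Notices}, no.~1.
\end{list}

\end{document}
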